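# The Exact Risk of Square Root Principal Component Pursuit: Sharp Asymptotics and Optimal Parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the exact asymptotic error of Square Root Principal Component Pursuit and of stable PCP. The rank may be proportional to the dimension, a constant fraction of the entries may be corrupted, and the noise may have any positive level. When the singular vectors are random, four scalar equations give the mean squared error and the limiting distribution of the entrywise errors. As a consequence, the parameters of a leave-one-out version of the estimator can be chosen from the data as well as an oracle would choose them. For small noise we obtain a closed formula for the noise sensitivity and for the parameters that minimize it. The minimum is $M_L(1-M_L)/(1-M_L-M_S)$, where $M_L$ and $M_S$ are the minimax risks of singular value thresholding and of soft thresholding. The proofs use no Gaussian design and no random rotation of one component relative to the other.

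## 1 Introduction

In noisy robust matrix recovery one observes an $n_1\times n_2$ matrix
$$D=\underbrace{L_0}_{\text{low-rank}}+\underbrace{S_0}_{\text{sparse}}+\underbrace{Z_0}_{\text{noise}}\tag{1.1}$$
and wishes to estimate $L_0$ and $S_0$. Without noise, a convex program recovers both exactly [2, 3]. Its noisy version, stable PCP [4], has a parameter that depends on the noise level. Zhang, Yan and Wright [1] removed this dependence with Square Root Principal Component Pursuit ($\sqrt{\text{PCP}}$), and bounded its error by $560\sqrt{n_1n_2}\,\|Z_0\|_F$.

Their simulations show much more than this bound explains. At rank $n/10$ with 10% outliers, the error is smaller by a factor of order $n$. The best value of their parameter $\mu$ lies between $0.7\sqrt{n_2}$ and $0.75\sqrt{n_2}$, and it decreases with the rank. Which parameter is best is a question about constants, so even an order-optimal bound cannot answer it. One needs the error itself.

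For the Lasso with Gaussian design, the error is known exactly [8, 9, 10]. This paper gives the corresponding theory for robust PCA. We show that the convex program separates into a scalar denoising problem and a matrix denoising problem. Each sees the other only as additional Gaussian noise.

### 1.1 Notations and Assumptions

Let $n_1\ge n_2\to\infty$ with $n_2/n_1\to\gamma\in(0,1]$, and put $N=n_1n_2$. Entries are indexed by $e$. We write $\langle A,B\rangle_N=\langle A,B\rangle/N$ and $\|A\|_N=\|A\|_F/\sqrt N$. The spectral norm is $\|A\|$, and $\mathrm{clip}_k$ is the projection onto $[-k,k]$. For an odd function $\eta$ and an SVD $A=\sum_i\sigma_iu_iv_i^*$, put
$$\eta[A]=\sqrt{n_1}\sum_i\eta(\sigma_i/\sqrt{n_1})\,u_iv_i^*.$$
The letters $G,G_0$ denote standard Gaussian matrices. Constants $C$ do not depend on the dimension.

**Assumption 1.1.** $L_0=\sqrt{n_1}\,U\Sigma V^*$, where $U,V$ are independent and uniformly distributed with $r<n_2$ orthonormal columns, and $\Sigma$ is deterministic with $\|\Sigma\|\le C$. The empirical law of the $n_2$ singular values of $L_0/\sqrt{n_1}$ converges to a law $\nu$.

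**Assumption 1.2.** $L_0,S_0,Z_0$ are independent. The entries of $S_0$ are i.i.d. copies of a bounded symmetric variable $s_0$. The entries of $Z_0$ are i.i.d. copies of $z_0\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$.

The two bounds are arbitrary, and there is no restriction on the condition number. Conditioning on $\Sigma$ covers products of Gaussian matrices, as simulated in [1]. We write $W=S_0+Z_0$ and $w=s_0+z_0$.

For $\xi>0$, the singular values of $(L_0+\xi G)/\sqrt{n_1}$ have a limiting law $\nu_\xi$. It depends only on $(\nu,\gamma,\xi)$, has no atoms, and is computed from a scalar equation for its Stieltjes transform [20]. With $x,x'$ independent of law $\nu_\xi$, define
$$q_\xi(\eta)=\mathbb E\,\eta(x)^2,\qquad \chi_\xi(\eta)=(1-\gamma)\,\mathbb E\frac{\eta(x)}x+\gamma\,\mathbb E\frac{x\eta(x)-x'\eta(x')}{x^2-x'^2}.$$
For Lipschitz $\eta$, Stein's lemma and the divergence formula for spectral functions [21] give
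$$\mathbb E\|\eta[L_0+\xi G]\|_N^2\to q_\xi(\eta),\qquad \mathbb E\langle G,\eta[L_0+\xi G]\rangle_N\to\xi\,\chi_\xi(\eta).\tag{1.2}$$

### 1.2 Problem Formulation and Main Results

We study the programs
$$\sqrt{\text{PCP}}:\quad\min_{L,S}\ \|L\|_*+\lambda\|S\|_1+\mu\|D-L-S\|_F,\qquad\lambda=\frac{\kappa}{\sqrt{n_1}},\quad\mu=c\sqrt{n_2},\tag{1.3}$$
$$\text{stable PCP}:\quad\min_{L,S}\ \theta\sqrt{n_1}\,\|L\|_*+k\|S\|_1+\tfrac12\|D-L-S\|_F^2.\tag{1.4}$$
The choice proposed in [1] is $\kappa=1$, $c=1/\sqrt2$. For a minimizer $(\hat L,\hat S)$, write $\hat Y=D-\hat L-\hat S$.

The answer involves four unknowns $a>0$, $b\ge0$, $\xi>0$, $\tau\ge0$. Let $\zeta\sim\mathcal N(0,1)$ be independent of $(s_0,z_0)$, and set
$$y=\mathrm{clip}_k\Big(\frac{w+\tau\zeta}{1+b}\Big),\qquad s=w+\tau\zeta-(1+b)y,\qquad h=by-\tau\zeta.\tag{1.5}$$
With $\eta(x)=\mathrm{clip}_\theta(x/a)$, the equations are
$$\frac{\mathbb P(|y|<k)}{1+b}=\frac1{a+b}=\chi_\xi(\eta),\qquad\qquad\mathbb Ey^2=\frac{\xi^2+\tau^2}{(a+b)^2}=q_\xi(\eta).\tag{1.6}$$
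We denote the two common values by $\chi$ and $q$.

**Theorem 1.1.** Suppose that Assumptions 1.1 and 1.2 hold.

(i) For all $\theta,k>0$, the system (1.6) has exactly one solution. It is continuous in $(\theta,k)$.

(ii) For any choice of minimizer of (1.4), and every continuous $\psi$ of at most quadratic growth,
$$\frac1N\sum_e\psi\big(S_{0,e},Z_{0,e},(\hat L-L_0)_e,\hat S_e\big)\to\mathbb E\,\psi(s_0,z_0,h,s)$$
in probability. In particular,
$$\|\hat L-L_0\|_N^2\to\mathcal R:=\frac{a^2\tau^2+b^2\xi^2}{(a+b)^2},\qquad\|\hat S-S_0\|_N^2\to\mathbb E(s-s_0)^2.$$

(iii) Fix $\kappa>0$. Let $\bar c(\theta)=\sqrt q/\theta$, evaluated at $k=\kappa\theta$, and let $c_{\max}=\sup_\theta\bar c(\theta)\in(0,1]$. For every $c\in(0,c_{\max})$ there is exactly one $\theta$ with $\bar c(\theta)=c$. With this $\theta$, the conclusions of (ii) hold for any choice of minimizer of $\sqrt{\text{PCP}}$.

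In (1.5), $s$ is a soft thresholding of $w+\tau\zeta$. So the sparse part sees the uncertainty about $L_0$ as Gaussian noise of level $\tau$. Likewise, $\mathcal R$ is the risk of singular value thresholding applied to $L_0+\xi G$. The equations (1.6) say that the two descriptions give the residual the same divergence and the same energy.

Section 3 uses the theorem to tune from the data. Section 4 solves the equations as $\sigma\to0$ and finds the parameters that minimize the resulting formula.

### 1.3 Relationship to the Literature

The bounds in [1, 4] lose a factor of the dimension, and the bound in [5] does not vanish with the noise. Chen, Fan, Ma and Yan [6] proved order-optimal bounds for stable PCP. They need a rank below $\sqrt n$, control of the condition number, and an outlier fraction $O(1/\log n)$. Yang and Ma [7] obtained order-optimal bounds for square root matrix completion. These results are non-asymptotic and allow deterministic singular vectors, which ours does not. None identifies the constant in the error. To our knowledge, Theorem 1.1 is the first exact characterization of the risk of (1.3) or (1.4).

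Exact results for convex programs usually rely on a Gaussian design [8, 9, 10], a rotationally invariant design [13], or a Haar rotation of one component in the whole ambient space [11]. The model (1.1) has none of these, so Gordon's inequality and the conditioning arguments of message passing do not apply. The system (1.6) has the form of an expectation-consistent, or vector AMP, fixed point [12]. Related state evolutions were proposed for turbo algorithms in robust PCA [14]. Recent papers study the denoising of rotationally invariant matrices of proportional rank under non-Gaussian noise [15]. Our subject is the exact minimizer of a nonsmooth program that is not strongly convex.

Several ideas in the proofs are borrowed. Removing one observation is the cavity method, used for robust regression by El Karoui [16]. Our interpolation is modelled on the coherent potential approximation and on adaptive and Hamilton–Jacobi interpolation [17]. We use Chatterjee's second-order Poincaré inequality [18] and an entropy argument in the style of [19]. The criterion in Section 3 is a matrix analogue of one for Gaussian regression [24].

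## 2 Analysis

The proof of Theorem 1.1 has three ingredients.

- In a smoothed problem, the rest of the matrix acts on one entry through a Gaussian field and a deterministic linear reaction (Lemma 2.1).
- The entries can be replaced by Gaussian observations without changing the variance of this field or the reaction (Lemma 2.2).
- The exact minimizer has light-tailed entries, and each outlier estimate is tied to a monotone scalar function (Lemma 2.3). This takes the place of strong convexity when the smoothing is removed.

We state the lemmas here and prove them in Appendix A.

By duality, the residual of (1.4) is the projection $\hat Y=\Pi_K(D)$ onto
$$K=\{Y:\ \|Y\|\le\theta\sqrt{n_1},\ \|Y\|_\infty\le k\}.$$
We replace the two constraints by smooth penalties. A *profile* is a smooth odd function whose derivative is constant outside a compact set. A *channel* is a smooth function $\varphi(y,g,u)$ on $\mathbb R^2\times(0,1)$ such that

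- $\varphi$ and all its derivatives are bounded, and $\partial_y\varphi\ge-1/2$;
- $\varphi$ is odd in $(y,g)$ and vanishes for $u$ outside a compact subset of $(0,1)$.

Each entry receives independent $g_e\sim\mathcal N(0,1)$ and $u_e\sim\mathrm{Unif}(0,1)$. A random mixture of finitely many channels is again a channel, obtained by dividing the range of $u$ into intervals.

Given a channel $\varphi$ and profiles $\beta,f$ with $\beta$ nondecreasing, the *regular problem* is
$$Y_e+\varphi(Y_e,g_e,u_e)+H_e=0\ \text{ for all }e,\qquad H=\beta[Y]-L_0,\qquad L_0=f[G_0].\tag{2.1}$$
This is the optimality condition of a $\frac12$-strongly convex function of $Y$.

Fix an entry $e$. Set $Y_e=y$, solve (2.1) at the other entries, and let $\mathcal H(y)$ be the resulting value of $H_e$. The function $\mathcal H$ is independent of $(g_e,u_e)$. Put
$$R=\mathcal H(0),\qquad p_n=(b_n,\tau_n^2)=\big(\mathbb E\mathcal H'(0),\ \mathbb ER^2\big).$$

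**Lemma 2.1.** In a regular problem, $0\le\mathcal H'\le\|\beta'\|_\infty$, and $\tau_n$ is bounded in terms of $\beta$, $f$ and $\mathbb E\varphi(0,g,u)^2$ alone. Every moment of $R$ is bounded in $n$. The law of $R$ is $\mathcal N(0,\tau_n^2)$ up to $o(1)$ in the weak topology, and $\mathcal H(y)-R-b_ny\to0$ locally uniformly, in probability.

**Lemma 2.2.** Let $\varphi=\omega(u)\big(\alpha(y)-\tilde w(g)\big)$ be a channel, where $\alpha,\tilde w$ are odd and nondecreasing, $\omega\ge0$, and $\omega,\tilde w\not\equiv0$. Let $(b,\tau^2)$ be a limit point of $p_n$. Define $y,q,\chi,a,\xi$ by
$$(1+b)y+\varphi(y,g,u)=\tau\zeta,\qquad q=\mathbb Ey^2,\qquad\chi=\mathbb E\frac1{1+b+\partial_y\varphi},\tag{2.2}$$
$$a=1/\chi-b,\qquad\xi^2=q/\chi^2-\tau^2.\tag{2.3}$$
Then $a\ge1$ and $\xi>0$. Moreover, $\eta=(a\,\mathrm{id}+\beta)^{-1}$ satisfies $q_\xi(\eta)=q$ and $\chi_\xi(\eta)=\chi$, where $\nu_\xi$ is formed from $f[G_0]$.

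The last lemma concerns the unsmoothed problem. Let $\mathcal L\ge0$ be an even convex function with $2$-Lipschitz gradient, and put
$$\mathcal V(D)=\min_{L,S}\ \theta\sqrt{n_1}\,\|L\|_*+k\|S\|_1+\mathcal L(D-L-S).\tag{2.4}$$
Then $\mathcal V$ is even and convex, with $2$-Lipschitz gradient $\nabla\mathcal V(D)=\nabla\mathcal L(\hat Y)\in K$. Let $E_e$ be the matrix unit at $e$.

**Lemma 2.3.** Every minimizer of (2.4) has the following properties.

(a) If $\hat S_e\ne0$, then $\partial_e\mathcal V(D-\hat S_eE_e)=k\,\mathrm{sign}(\hat S_e)$.

(b) Under Assumptions 1.1 and 1.2, $\mathbb P(|\hat S_e|>t)\le Ce^{-\sqrt t/C}$ for all $t>0$.

## 3 Tuning from the Data

For stable PCP the map $D\mapsto\hat Y$ is Lipschitz. Its divergence exists almost surely and is a function of the data. Define
$$1+\hat b=\frac{\#\{e:\hat S_e=0\}}{\operatorname{div}\hat Y},\qquad\tilde L=\hat L-\hat b\,\hat Y.$$
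The correction removes the influence of each observation on its own fitted value.

**Corollary 3.1.** In probability, $\hat b\to b$, and the empirical law of the entries of $(S_0,Z_0,\tilde L-L_0)$ converges to the law of $(s_0,z_0,\tau\zeta)$. Moreover,
$$\|D-\tilde L\|_N^2-\|\tilde L-L_0\|_N^2\to\mathbb Ew^2.$$

So the errors of $\tilde L$ are asymptotically Gaussian, with the same variance at corrupted and clean entries. The constant $\mathbb Ew^2$ does not depend on $(\theta,k)$. Minimizing the observable quantity $\|D-\tilde L\|_F$ over any fixed finite set of parameters therefore attains the smallest value of $\|\tilde L-L_0\|_N^2$ in that set, up to $o_{\mathbb P}(1)$.

## 4 Optimal Choice of $\mu$

Fix $\nu$ and the law of $s_0$, and let $\sigma\to0$ in the limit formulas. Assume that $\rho_L=\nu((0,\infty))$ and $\rho_S=\mathbb P(s_0\ne0)$ lie in $(0,1)$.

Let $X_S=|\zeta|$. Let $X_L$ have the limiting singular value law of an $(n_1-\rho_Ln_2)\times(1-\rho_L)n_2$ standard Gaussian matrix divided by $\sqrt{n_1}$. For $i\in\{L,S\}$, define
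$$Q_i(t)=\rho_it^2+(1-\rho_i)\,\mathbb E\min(X_i,t)^2,\qquad d_i(t)=(1-\rho_i)\,\mathbb E\big[X_i\min(X_i,t)\big],$$
$$M_i=\min_{t\ge0}\{1-2d_i(t)+Q_i(t)\},$$
and let $t_i^*$ be the minimizer. The numbers $M_S$ and $M_L$ are the minimax risks of soft thresholding and of singular value thresholding [9, 25].

**Theorem 4.1.** Let $\sqrt{\rho_L}<c<1$ and $\sqrt{\rho_S}<c/\kappa<1$. Define $t_L,t_S>0$ by
$$Q_L(t_L)=c^2t_L^2,\qquad Q_S(t_S)=(c/\kappa)^2t_S^2.\tag{4.1}$$
Put $d_i=d_i(t_i)$ and $x_i=d_i^2/Q_i(t_i)$, and suppose that $d_L+d_S>1$ and $x_L+x_S>1$. Then $c<c_{\max}$ for all small $\sigma$, and the risk of $\sqrt{\text{PCP}}$ satisfies
$$\lim_{\sigma\to0}\frac{\mathcal R}{\sigma^2}=\frac{x_L(1-x_L)+(d_L-x_L)^2}{x_L+x_S-1}\ \ge\ \frac{M_L(1-M_L)}{1-M_L-M_S}.\tag{4.2}$$
Define
$$c_*=\frac{\sqrt{1-M_L}}{t_L^*},\qquad\kappa_*=\frac{c_*\,t_S^*}{\sqrt{1-M_S}}.\tag{4.3}$$
If $M_L+M_S<1$ and $c_*<1$, then $(\kappa_*,c_*)$ satisfies the hypotheses and gives equality in (4.2). The condition $c_*<1$ is automatic when $\gamma=1$.

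The value $\mu_*=c_*\sqrt{n_2}$ depends on the rank and the aspect ratio, but not on the fraction of outliers.

For illustration, take $\gamma=1$ and $\rho_L=\rho_S=0.1$, as in [1]. Approximate evaluation gives $M_L\approx0.35$, $M_S\approx0.33$, $c_*\approx0.77$ and $\kappa_*\approx1.07$. The limit (4.2) is about $0.71$ at this choice and about $0.77$ at the choice of [1]. This agrees with the near-optimality observed there at moderate noise.

That near-optimality is not uniform in the rank. For square matrices, $c_*\to1/2$ as $\rho_L\to0$, and the right side of (4.2) tends to zero. At $c=1/\sqrt2$ the threshold $t_L$ stays inside the support of $X_L$. Hence $x_L$ stays away from $1$, and the left side stays away from zero.

## 5 Conclusion

Four scalar equations describe $\sqrt{\text{PCP}}$ and stable PCP exactly at proportional rank. They give a rule for tuning from the data and explicit parameters for small noise.

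The results are asymptotic. They assume random singular vectors and bounded symmetric outliers, and they do not cover $c\ge c_{\max}$. The optimality in Theorem 4.1 is among the parameters satisfying its hypotheses. Deterministic singular vectors and rates of convergence are natural next questions.

## A Proofs of Lemmas 2.1–2.3

### A.1 Proof of Lemma 2.1

For a profile $\beta$, the map $Y\mapsto\beta[Y]$ is the gradient of a spectral function $\mathcal B$, and is $\|\beta'\|_\infty$-Lipschitz. Its second derivative is at most $Cn_1^{-1/2}$ as a bilinear map in the Frobenius norm. To see this, pass to the symmetric dilation of $Y/\sqrt{n_1}$, write $\beta'$ as a constant plus the Fourier integral of a Schwartz function, and apply Duhamel's formula. The same bounds hold for $f$.

Write each $u_{e'}$ as the normal distribution function of a Gaussian variable. Let $z$ be the standard Gaussian vector consisting of $G_0$ and the variables at all $e'\ne e$. With $\Phi=\int_0^y\varphi$, put
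$$\Psi(Y,z)=\sum_{e'\ne e}\Big(\tfrac12Y_{e'}^2+\Phi(Y_{e'},g_{e'},u_{e'})\Big)+\mathcal B(Y)-\langle f[G_0],Y\rangle.$$
Let $Y(y,z)$ minimize $\Psi$ subject to $Y_e=y$. Then $\mathcal H$ is the $y$-derivative of the minimum.

**Derivative bounds.** The Hessian in the free coordinates is at least $\frac12I$. The first two derivatives of $\nabla_Y\Psi$ are bounded. By implicit differentiation, $Y(y,z)$ and $X=\partial_yY$ are $C$-Lipschitz, and $\|X\|_F\le C$.

For a direction $v$ in the variables $(y,z)$, let $\bar v$ be the induced direction in $(Y,z)$. Thus $\|\bar v\|\le C\|v\|$. Differentiating the optimality condition shows that $\nabla^2\Psi[\bar v,\cdot]$ vanishes on the free coordinates. So the terms involving second derivatives of $Y$ drop out, and
$$\nabla\mathcal H[v]=\nabla^2\Psi[(X,0),\bar v],\qquad\nabla^2\mathcal H[v,v']=\nabla^3\Psi[(X,0),\bar v,\bar v'].$$
In the second expression, the entrywise terms contribute at most $C\max_{e'\ne e}|X_{e'}|\,\|\bar v\|\|\bar v'\|$. The spectral terms contribute at most $Cn_1^{-1/2}\|\bar v\|\|\bar v'\|$. Hence
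$$\|\nabla\mathcal H\|\le C,\qquad\|\nabla^2\mathcal H\|\le C\Big(\max_{e'\ne e}|X_{e'}|+n_1^{-1/2}\Big).\tag{A.1}$$

Also, $\mathcal H'$ is the minimum of $\nabla_Y^2\Psi[A,A]$ over $A_e=1$, so it lies in $[0,\|\beta'\|_\infty]$. The solution of (2.1) satisfies
$$\|Y\|_F\le2\|\varphi(0,g,u)-L_0\|_F,\qquad|R|\le|H_e|+\|\beta'\|_\infty|Y_e|.$$
All entries have the same law, so this gives the stated bound on $\tau_n$.

**Delocalization.** Fix $y$ and $\epsilon>0$. Under the row and column permutations that fix $e$, every other entry has an orbit of size at least $n_2-1$. Hence $\mathbb EX_{e'}^2\le C/n_2$.

Let $F_{e'}=(|X_{e'}|-\epsilon)_+$ and $P_{e'}=\mathbb P(F_{e'}\ne0)\le C/(\epsilon^2n_2)$. Jensen's inequality and the Gaussian logarithmic Sobolev inequality give
$$\mathbb EF_{e'}^2\,\log(1/P_{e'})\le\mathrm{Ent}(F_{e'}^2)\le2\,\mathbb E\|\nabla F_{e'}\|^2\le CP_{e'}.$$
Since $\|X\|_F\le C$, we have $\sum_{e'}P_{e'}\le C/\epsilon^2$. Therefore
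$$\mathbb E\sum_{e'\ne e}F_{e'}^2\le\frac{C}{\epsilon^2\log(\epsilon^2n_2/C)}\to0.$$
By (A.1), $\|\nabla^2\mathcal H(y,z)\|$ is bounded and tends to zero in probability, for each $y$.

**Conclusion.** Integrating $\mathcal H''$ shows that $\mathcal H(y)-R-\mathcal H'(0)y\to0$ locally uniformly, in probability. The Poincaré inequality gives $\mathrm{Var}\,\mathcal H'(0)\to0$. By oddness $\mathbb ER=0$, and Gaussian concentration bounds all moments of $R$. Finally, [18, Theorem 2.2] states that
$$d_{TV}\big(R,\mathcal N(0,\tau_n^2)\big)\le2\sqrt5\,\tau_n^{-2}\big(\mathbb E\|\nabla R\|^4\big)^{1/4}\big(\mathbb E\|\nabla^2R\|^4\big)^{1/4}.$$
This tends to zero along any subsequence on which $\tau_n$ is bounded below. If $\tau_n\to0$, the weak approximation is trivial. ∎

### A.2 Proof of Lemma 2.2

Work along a subsequence on which $p_n$ converges to the given limit point $\bar p$. For a channel $\varphi$ and $p=(b,\tau^2)$, define
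$$m_\varphi(p)=\mathbb E\min_y\Big\{\tfrac12(1+b)y^2+\Phi(y,g,u)-\tau\zeta y\Big\}.$$
This function is smooth on $[0,\infty)^2$. By Stein's lemma, $\nabla m_\varphi=\frac12(q,-\chi)$, with $q,\chi$ as in (2.2).

For the channel of the lemma, let $\pi(p)=(a,\xi^2)$ be given by (2.3). We have $a\ge1$ because $\partial_y\varphi\ge0$. We have $\xi^2=\mathbb E(y/\chi-\tau\zeta)^2>0$ because $\mathbb E[gy]>0$.

**Step 1: nearly linear channels.** Let $T$ be a bounded, nondecreasing, $1$-Lipschitz profile that equals the identity near $0$, and put $T_M(y)=MT(y/M)$. Let $\omega_M\uparrow1$ be smooth cutoffs on $(0,1)$. For $\pi=(a,\xi^2)$ with $a>1/2$ and $\xi>0$, define the channel
$$\varphi_\pi^M=\omega_M(u)\big((a-1)T_M(y)-\xi T_M(g)\big).$$
Call its value function $m^M(\pi;p)$. By dominated convergence, as $M\to\infty$,
$$m^M(\pi;p)\to m^\infty(\pi;p)=-\frac{\xi^2+\tau^2}{2(a+b)}$$
in $C^2$ on compact sets. The maps $p\mapsto\nabla_\pi m^\infty$ and $\pi\mapsto\nabla_pm^\infty$ are diffeomorphisms onto their images. Also, $\pi(p)$ solves $\nabla_pm^\infty(\pi;p)=\nabla m_\varphi(p)$.

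Fix $\delta\in(0,1)$. For $t\in[0,1]$ and $\pi$ in a small ball around $\pi_0=(1,1)$, give each entry independently

- the channel $\varphi$, with probability $(1-\delta)t$;
- the channel $\varphi^M_{\pi_1}$, with probability $(1-\delta)(1-t)$;
- the channel $\varphi_\pi^M$, with probability $\delta$.

Entries of the third kind serve to measure the parameters $p_n(t,\pi)$ of this mixture.

We now choose $\pi_1$. By Lemma 2.1, $p_n(1,\pi_0)$ lies in a rectangle $\mathcal K_0$ independent of $\delta$ and $M$. If $\pi_1$ is near $\pi(\mathcal K_0)$, then all $p_n(t,\pi)$ lie in a larger rectangle $\mathcal K$, also independent of $\delta$ and $M$. Take $M$ so large that $p\mapsto\nabla_\pi m^M(\pi;p)$ is bi-Lipschitz on $\mathcal K$, uniformly in $\pi$.

Pass to a subsequence with $p_n(1,\pi_0)\to p_*$. This limit does not involve $\pi_1$. For large $M$, the inverse function theorem gives a $\pi_1$ with
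$$\nabla\mathcal D(p_*)=0,\qquad\text{where }\ \mathcal D(p)=m_\varphi(p)-m^M(\pi_1;p).\tag{A.2}$$
Moreover $\pi_1-\pi(p_*)\to0$ as $M\to\infty$, uniformly over $p_*\in\mathcal K_0$.

**Step 2: the limiting value.** Let $v_n(t,\pi)$ be the expected minimum of the objective of the mixture, divided by $N$. Entry $e$ enters this minimum only through the term
$$\min_y\Big\{\tfrac12y^2+\Phi(y,g_e,u_e)+\int_0^y\mathcal H\Big\},$$
and $\mathcal H$ is independent of the kind of entry $e$. Differentiate the product law of the kinds in $t$, and use the envelope theorem in $\pi$. Lemma 2.1 then gives, for each $(t,\pi)$,
$$\partial_tv_n=(1-\delta)\,\mathcal D(p_n)+o(1),\qquad\nabla_\pi v_n=\delta\,\nabla_\pi m^M(\pi;p_n)+o(1).$$

The displayed minimum is at most $(R+\varphi(0,g_e,u_e))^2$ in absolute value, so $\partial_tv_n$ is uniformly bounded. By strong convexity, $Y$ is Lipschitz in $\pi$ for $\|\cdot\|_N$. Hence $\nabla_\pi v_n$ is bounded and Lipschitz in $\pi$, uniformly in $n$ and $t$.

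By the Arzelà–Ascoli theorem, along a subsequence $v_n\to v$ and $\nabla_\pi v_n\to\nabla_\pi v$ uniformly. By the bi-Lipschitz property, $p_n(t,\pi)$ converges to a limit $p(t,\pi)$ that is Lipschitz in $\pi$, uniformly in $t$. Dominated convergence gives
$$\nabla_\pi v=\delta\,\nabla_\pi m^M(\pi;p(t,\pi)),\qquad v(t,\pi)-v(t_0,\pi)=(1-\delta)\int_{t_0}^t\mathcal D(p(t',\pi))\,dt'.\tag{A.3}$$

**Step 3: $p(t,\pi_0)$ is constant.** Suppose that $p(t_0,\pi_0)=p_*$. Put $\Delta=\sup_{|t-t_0|\le\ell}|p(t,\pi_0)-p_*|$ and
$$F(t,\pi)=v(t,\pi)-v(t_0,\pi)-(1-\delta)(t-t_0)\mathcal D(p_*).$$
By (A.2), $|\mathcal D(p)-\mathcal D(p_*)|\le C|p-p_*|^2$. So $|F|\le C\ell(\Delta+\varrho)^2$ whenever $|t-t_0|\le\ell$ and $|\pi-\pi_0|\le\varrho$. Since $\nabla_\pi F$ is Lipschitz in $\pi$,
$$|\nabla_\pi F(t,\pi_0)|\le C\ell(\Delta+\varrho)^2/\varrho+C\varrho.$$
By (A.3), the left side is at least $|p(t,\pi_0)-p_*|/C$.

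If $\Delta>0$, take $\varrho=\epsilon\Delta$ to obtain $1\le C(\ell/\epsilon+\epsilon)$. This fails for small $\epsilon$ and $\ell=\epsilon^2$, with constants independent of $t_0$. Hence $\Delta=0$. Starting from $t_0=1$, finitely many steps give $p(0,\pi_0)=p_*$.

**Step 4: the endpoints.** Let $\delta\to0$ and $M\to\infty$.

At $t=1$, couple the mixture with the original problem by changing an independent $\delta$-fraction of the entries. The original solution solves the mixed equations up to a mean square error $O(\delta)$. By strong convexity, the two pairs $(Y,H)$ differ by $O(\delta)$ in mean square. In either problem, Lemma 2.1 gives
$$b=\lim\frac{\mathbb E[g_eH_e]}{\mathbb E[g_eY_e]},\qquad\tau^2=\lim\mathbb E(H_e-bY_e)^2,$$
and the denominator stays positive. Therefore $p_*\to\bar p$ and $\pi_1\to\pi(\bar p)=(a,\xi^2)$.

At $t=0$, compare with $Y^\circ=\eta[L_0+\xi G]$, where $G=(g_e)$. This matrix solves $aY+\beta[Y]=L_0+\xi G$. Its entries are centered Lipschitz functions of Gaussian variables, so they have bounded fourth moments. Hence $Y^\circ$ solves the mixed equations up to a mean square error that tends to zero, uniformly in $n$. By strong convexity, $\mathbb E\|Y-Y^\circ\|_N^2$ tends to zero in the same sense.

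By Lemma 2.1 and Step 3, the limits of $\mathbb EY_e^2$ and $\mathbb E[g_eY_e]$ approach the corresponding moments of $(\xi g+\tau\zeta)/(a+b)$. These moments are $q$ and $\xi\chi$. Comparing with (1.2) proves the lemma. ∎

### A.3 Proof of Lemma 2.3

(a) For the data $D-\hat S_eE_e$, the pair $(\hat L,\hat S-\hat S_eE_e)$ has the same residual as before. It still satisfies the optimality conditions, because $\pm k$ is a subgradient of $k|\cdot|$ at zero. So the gradient of $\mathcal V$ is unchanged.

(b) The matrix $D$ satisfies a Poincaré inequality with a bounded constant. Indeed, $w$ satisfies one [23]. Haar measure on $SO(n_1)\times SO(n_2)$ satisfies one with constant $C/n_2$ [22], and $L_0$ is a $C\sqrt{n_1}$-Lipschitz image of it. Consequently, $1$-Lipschitz functions of $D$ have exponential tails about their medians [22].

Let $D^x$ be $D$ with entry $e$ set to $x$. The function $T(x)=\partial_e\mathcal V(D^x)$ is nondecreasing with values in $[-k,k]$. Consider
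$$F=\int_0^t(T(x)+k)\,dx=\mathcal V(D^t)-\mathcal V(D^0)+kt$$
as a function of the other entries. By cocoercivity of $\nabla\mathcal V$,
$$\|\nabla F\|^2\le\|\nabla\mathcal V(D^t)-\nabla\mathcal V(D^0)\|_F^2\le2t\,(T(t)-T(0))\le4kt.$$
Since $D$ is symmetric and $\mathcal V$ is even, $T(0)\ge0$ with probability at least $1/2$. On that event $F\ge kt$. Therefore $\mathbb P(F=0)\le Ce^{-\sqrt t/C}$.

If $\hat S_e<-2t$ and $|D_e|\le t$, then (a) gives $T=-k$ on $[0,t]$, so $F=0$. Positive values of $\hat S_e$ are treated symmetrically, and $D_e$ has exponential tails. ∎

## B Proof of Theorem 1.1

**Step 1: uniqueness.** Take two solutions of (1.6), and mark the second with primes. Each has a scalar model (1.5) and a matrix model
$$Y=\eta[L_0+\xi G],\qquad H=\xi G-aY.$$
Use the same $w$ and $L_0$ for both solutions. Couple $\tau\zeta$ with $\tau'\zeta'$ at covariance $A$, and the entries of $\xi G$ with those of $\xi'G'$ at covariance $B$. Let
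$$\Gamma_1(A)=\mathbb E[yy'],\qquad\Gamma_2(B)=\lim\mathbb E\langle Y,Y'\rangle_N.$$
By equicontinuity, this limit exists along a subsequence and is continuous in $B$.

By Stein's lemma, $y/\chi-\tau\zeta$ and its primed version have variances $\xi^2,\xi'^2$ and covariance $\Gamma_1(A)/(\chi\chi')-A$. This covariance is therefore an admissible value of $B$. In the same way, $\Gamma_2(B)/(\chi\chi')-B$ is an admissible value of $A$. The composition is a continuous self-map of $[-\tau\tau',\tau\tau']$, so it has a fixed point. There,
$$\Gamma_1=\Gamma_2=\chi\chi'(A+B)=:\Gamma.$$
Since $a'+b'=1/\chi'$,
$$\mathbb E[yh']=b'\Gamma-\chi A=\chi B-a'\Gamma=\lim\mathbb E\langle Y,H'\rangle_N.$$
The other three products agree in the same way. Hence
$$\mathbb E(y-y')(h-h')=\lim\mathbb E\langle Y-Y',H-H'\rangle_N.$$

The right side is nonnegative, because $L_0+H$ is normal to the spectral ball at $Y$. The left side is at most $-\mathbb E(y-y')^2$, because $h=w-y-s$ and $s$ is normal to $[-k,k]$ at $y$. So $y=y'$ almost surely. Since $w$ has a positive density and is independent of $(\zeta,\zeta')$, this forces $b=b'$ and $\tau=\tau'$. Then (1.6) gives $a=a'$ and $\xi=\xi'$.

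**Step 2: smoothing.** We construct regular problems indexed by $j$. Write $\bar o(1)$ for a quantity that vanishes when first $n\to\infty$ and then $j\to\infty$.

Write $W_e=\tilde w(g_e)$ with $\tilde w$ smooth, odd and increasing. Put $W_e^j=\omega_j(u_e)\tilde w(T_j(g_e))$, where the cutoffs equal $1$ on intervals increasing to $(0,1)$.

Give $G_0$ the same singular vectors as $L_0$, in the same order. The limiting singular value law of $G_0/\sqrt{n_1}$ is continuous, so $\nu$ is its image under a bounded monotone map. Approximate this map in $L^2$ by uniformly bounded profiles $f_j$, and put $L_0^j=f_j[G_0]$. Then $D^j=L_0^j+W^j$ satisfies $\mathbb E\|D^j-D\|_N^2=\bar o(1)$.

Choose nondecreasing profiles $\alpha_j,\beta_j$ such that

- $\alpha_j$ is bounded, vanishes on $[-k,k]$, and tends to $\infty$ pointwise on $(k,\infty)$;
- $\beta_j$ vanishes on $[-\theta,\theta]$, and $\beta_j(x)\ge j(x-\theta-1/j)_+$ for $x\ge0$.

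The regular problem reads
$$D^j=Y^j+S^j+L^j,\qquad S_e^j=\omega_j(u_e)\alpha_j(Y_e^j),\qquad L^j=\beta_j[Y^j].$$
Its solution satisfies
$$\langle S^j,Y^j\rangle\ge k\|S^j\|_1,\qquad\langle L^j,Y^j\rangle\ge\theta\sqrt{n_1}\,\|L^j\|_*.\tag{B.1}$$
These two inner products and $\|Y^j\|_F^2$ sum to $\langle D^j,Y^j\rangle\le\|D^j\|_F^2$. It follows that $(|Y_e^j|-k)_+$ is bounded in $L^2$ and is $\bar o(1)$ in probability. It also follows that $\mathbb E\|Y^j-\mathrm{clip}_\theta[Y^j]\|_N^2=\bar o(1)$.

Let $(\hat L,\hat S)$ minimize (1.4). The gradients of the penalties vanish on $K$, so monotonicity gives $\langle S^j+L^j,Y^j-\hat Y\rangle\ge0$. The optimality conditions of (1.4) then give
$$\|Y^j-\hat Y\|_F^2\le\langle D^j-D,Y^j-\hat Y\rangle+\sum_e|\hat S_e|(|Y_e^j|-k)_++\|\hat L\|_F\,\|Y^j-\mathrm{clip}_\theta[Y^j]\|_F.$$
By Lemma 2.3(b), the entries of $\hat S$ and of $\hat L=D-\hat Y-\hat S$ have bounded fourth moments. Therefore
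$$\mathbb E\|Y^j-\Pi_K(D)\|_N^2=\bar o(1).\tag{B.2}$$

**Step 3: existence and continuity.** Pass to a subsequence along which $p_n$ converges for every $j$. Lemma 2.2 supplies parameters $(a,b,\xi,\tau,q,\chi)$ for each $j$. We show that they are bounded.

First, $q\ge1/C$ for large $j$. Indeed, a small fixed multiple of $\mathrm{sign}(W)$ lies in $K$ with high probability. Since $\hat Y$ maximizes $\langle D,Y\rangle-\frac12\|Y\|_F^2$ over $K$, we get $\langle D,\hat Y\rangle_N\ge1/C$. Now apply (B.2).

In the scalar model (2.2), put $s=w^j+\tau\zeta-(1+b)y$. In the matrix model $Y=\eta[L_0^j+\xi G]$, put $L=\beta_j[Y]=L_0^j+\xi G-aY$. Since $(a+b)q=\chi(\xi^2+\tau^2)$,
$$q+\mathbb E[sy]+\lim\mathbb E\langle L,Y\rangle_N=\mathbb E[w^jy]+\lim\mathbb E\langle L_0^j,Y\rangle_N\le\frac C{1+b}+\frac Ca.$$
For the inequality, compare with the outputs at $w^j=0$ and $L_0^j=0$, which are uncorrelated with these inputs. The two maps have Lipschitz constants $1/(1+b)$ and $1/a$.

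Hence $\min(a,b)\le C$. As in (B.1), both $\mathbb E|s|$ and $\mathbb E\|L\|_*/(n_2\sqrt{n_1})$ are bounded. Along a subsequence, one of two cases holds.

- If $b$ is bounded, then $\tau\zeta=(1+b)y+s-w^j$ shows that $\tau$ is bounded. Along a further subsequence, the scalar maps converge locally uniformly to $\mathrm{clip}_k(\cdot/(1+b))$. Their derivatives are bounded and converge weakly. The densities of $w+\tau\zeta$ converge in $L^1$. So $\chi\to\mathbb P(|y|<k)/(1+b)>0$.
- If $a$ is bounded, then taking nuclear norms in $\xi G=L+aY-L_0^j$ shows that $\xi$ is bounded. We have $\eta(x)\ge\min(x/a,\theta)$ and
$$\frac{x\eta(x)-x'\eta(x')}{x^2-x'^2}\ge\frac{\eta(x)+\eta(x')}{2(x+x')}.$$
The support of $\nu_\xi$ is bounded, so again $\chi\ge1/C$.

Thus $a+b=1/\chi$ and $\xi^2+\tau^2=q/\chi^2$ are bounded.

At a limit point, the scalar equations in (1.6) hold by the argument of the first case. They imply $\xi^2=\mathbb E(y/\chi-\tau\zeta)^2>0$. The spectral equations hold because the maps $\eta$ are $1$-Lipschitz and converge locally uniformly, and the limiting $\nu_\xi$ has no atoms. So (1.6) has a solution, and by Step 1 the parameters converge to it.

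The same compactness argument applies to solutions of (1.6) when $(\theta,k)$ varies in a compact set. With uniqueness, this gives continuity and proves (i). By (B.2) and Gaussian concentration in the regular problems, $\|\Pi_K(D)\|_N^2\to q$, and the empirical law of the entries of $(W,\Pi_K(D))$ tends to that of $(w,y)$.

**Step 4: the sparse component.** We prove (ii) in a form that also covers (iii). Let $(\hat L,\hat S)$ minimize (2.4), and assume two conditions.

(H1) $\mathbb E\|\nabla\mathcal V(D)-\Pi_K(D)\|_N^2\to0$ and $\mathbb E\|\hat Y-\Pi_K(D)\|_N^2\to0$.

(H2) The objective (1.4) at $(\hat L,\hat S)$ exceeds its minimum by $o(N)$ in expectation.

Both are trivial for stable PCP.

Choose $e$ uniformly at random, and let $R$ be the field of Lemma 2.1 at $e$ in problem $j$. Put
$$y^\circ(x)=\mathrm{clip}_k\Big(\frac{x-R}{1+b}\Big),\qquad s^\circ=W_e-R-(1+b)\,y^\circ(W_e).$$
By Lemma 2.1 and Step 3, $Y_e^j-y^\circ(W_e)$ and $S_e^j-s^\circ$ are $\bar o(1)$ in $L^2$.

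Let $T(x)$ be the value of $\partial_e\mathcal V$ when $W_e$ is replaced by $x$. By (H1) and (B.2), $T(W_e)-y^\circ(W_e)=\bar o(1)$ in $L^2$. The functions $T$ and $y^\circ$ are Lipschitz and jointly independent of $W_e$, which has a positive continuous density. So $T-y^\circ=\bar o(1)$ locally uniformly, in probability. For each $\epsilon>0$ we therefore have, with probability $1-\bar o(1)$,
$$T\big(R+k(1+b)-\epsilon\big)<k,\qquad T\big(R-k(1+b)+\epsilon\big)>-k.$$
Lemma 2.3(a) and the monotonicity of $T$ now give
$$(\hat S_e)_+\le(s^\circ)_++\epsilon,\qquad(\hat S_e)_-\le(s^\circ)_-+\epsilon.\tag{B.3}$$

For the reverse inequality, let $V_k$ be the minimum of (1.4), and take $k'>k$. By (H2), in expectation,
$$V_{k'}\le V_k+(k'-k)\|\hat S\|_1+o(N).$$
Now build the regular problems for $k'$. By (B.1) and (B.2), the objective with parameter $k'$ at $(L^j,S^j)$ is at most
$$\langle D^j,Y^j\rangle-\tfrac12\|Y^j\|_F^2+\bar o(N)=V_{k'}+\bar o(N).$$
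Hence $V_k\le V_{k'}-(k'-k)\|S^j\|_1+\bar o(N)$. Adding the two inequalities shows that $\liminf\mathbb E|\hat S_e|$ is at least the value of $\mathbb E|s|$ at $k'$. Let $k'\downarrow k$ and use (i). Then $\liminf\mathbb E|\hat S_e|\ge\mathbb E|s|$.

Together with (B.3) and the moment bounds, this gives $\hat S_e-s^\circ=\bar o(1)$ in $L^1$, and hence in $L^2$. Thus, for the regular problems at $k$,
$$\mathbb E\|\hat S-S^j\|_N^2+\mathbb E\|\hat Y-Y^j\|_N^2=\bar o(1).$$

In a regular problem, empirical averages of Lipschitz functions concentrate by the Poincaré inequality, and Lemma 2.1 identifies their means. So the empirical law of the entries of $(W,\hat Y,\hat S)$ converges to that of $(w,y,s)$, together with second moments.

Given $D$, the pairs $(S_{0,e},Z_{0,e})$ carry no further information about the estimator. Given $(L_0,W)$ they are independent, with laws that depend continuously on $W_e$. The conditional law of large numbers therefore adds them to the empirical law. Finally,
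$$\hat L-L_0=W-\hat Y-\hat S,\qquad\mathbb Eh^2=\tau^2(1-2b\chi)+b^2q=\mathcal R.$$
The limit does not depend on the subsequences taken. This proves (ii).

**Step 5: the square root program.** Fix $\kappa$. The function $\bar c$ is continuous and positive. It is at most $1$ because $\eta\le\theta$. It tends to zero as $\theta\to\infty$ because $q\le\lim\|D\|_N^2$.

Let $P,P'$ be the residuals of (1.4) at $\theta<\theta'$, divided by $\theta$ and $\theta'$ respectively. Adding the two projection inequalities gives
$$(\theta'-\theta)\big(\|P\|_N^2-\|P'\|_N^2\big)\ge(\theta+\theta')\,\|P-P'\|_N^2.$$
So $\bar c$ is nonincreasing.

Suppose that $\bar c(\theta)=\bar c(\theta')<1$. By the last inequality, $(w,y/\theta)$ has the same law at both parameters. By (1.5), this law determines $\theta(1+b)$ and $\tau$. The scalar equations in (1.6) then determine $\theta(a+b)$ and $\xi$. The equation $\bar c^2=\mathbb E\min(x/(a\theta),1)^2<1$ determines $a\theta$. Since
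$$\theta=\theta(1+b)+a\theta-\theta(a+b),$$
we get $\theta=\theta'$, a contradiction. Hence each $c\in(0,c_{\max})$ is attained exactly once.

For this $\theta$ and $k=\kappa\theta$, take in (2.4)
$$\mathcal L(Y)=\min_{1/2\le t\le2}\Big\{\frac{\|Y\|_F^2}{2t}+\frac{tqN}2\Big\}.$$
This function is even and convex, with $2$-Lipschitz gradient. After minimizing over $(L,S)$, the objective is convex in $t$. Its derivative, divided by $N$, is
$$\tfrac12\big(q-\|\Pi_K(D/t)\|_N^2\big)\to\tfrac12\theta^2\big(c^2-\bar c(t\theta)^2\big).$$
The limit has the sign of $t-1$. So all minimizing values $\hat t$ tend to $1$ in probability. Since $\nabla\mathcal V(D)=\Pi_K(D/\hat t)=\hat Y/\hat t$, condition (H1) holds. The objective with loss $\|Y\|_F^2/(2\hat t)$ is within a factor $\max(\hat t,1/\hat t)$ of (1.4), so (H2) holds as well. Step 4 therefore applies.

On the open set $\frac12<\|Y\|_N/\sqrt q<2$ we have $\mathcal L(Y)=\sqrt{qN}\,\|Y\|_F$. There, (2.4) is $\theta\sqrt{n_1}$ times the objective (1.3). With probability tending to one, the compact set of minimizers of (2.4) lies in this open set. By convexity, the two programs then have the same minimizers. This proves (iii). ∎

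## C Proofs for Sections 3 and 4

### C.1 Proof of Corollary 3.1

If $|\hat Y_e|<k$, then $\hat S_e=0$. Also $\mathbb P(|y|<k)=\mathbb P(s=0)$. By the portmanteau theorem, the fraction of zero entries of $\hat S$ tends to this probability, which equals $(1+b)\chi$.

Since $\Pi_K$ is $1$-Lipschitz, the second-order Stein identity [26] gives
$$\mathbb E\big(\langle Z_0,\hat Y\rangle-\sigma^2\operatorname{div}\hat Y\big)^2=\sigma^2\,\mathbb E\|\hat Y\|_F^2+\sigma^4\,\mathbb E\operatorname{tr}\big[(\nabla\hat Y)^2\big]\le CN.$$
By Theorem 1.1, $\langle Z_0,\hat Y\rangle_N\to\mathbb E[z_0y]=\sigma^2\chi$. So $\operatorname{div}\hat Y/N\to\chi$, and $\hat b\to b$. The remaining claims follow from Theorem 1.1, since $h-by=-\tau\zeta$ is independent of $(s_0,z_0)$. ∎

### C.2 Proof of Theorem 4.1

**Normalized equations.** Put $\varsigma^2=\sigma^2+\tau^2$, and consider
$$C_S=\mathrm{clip}_t(s_0/\varsigma+\zeta),\qquad C_L=\mathrm{clip}_t[L_0/\xi+G].$$
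Let $\tilde Q_i(t)$ be the limiting mean square of $C_i$. Let $\tilde d_S(t)=\mathbb E[\zeta C_S]$ and $\tilde d_L(t)=\lim\mathbb E\langle G,C_L\rangle_N$. We claim that $\tilde Q_i\to Q_i$ and $\tilde d_i\to d_i$ as $\varsigma,\xi\to0$, locally uniformly in $t>0$.

For $i=S$ this follows from dominated convergence. For $i=L$ we may take $r/n_2\to\rho_L$, since only $\nu$ matters. Let $C_\infty$ be the projection of $G$ onto the face
$$\mathcal F=\{t\sqrt{n_1}\,UV^*+A:\ U^*A=0,\ AV=0,\ \|A\|\le t\sqrt{n_1}\}$$
of the spectral ball. The projection inequality for $C_L$ gives
$$0\le\xi^{-1}\langle L_0,C_\infty-C_L\rangle_N\le-\langle G-C_L,C_\infty-C_L\rangle_N.$$
The right side is bounded. So $u_l^*C_Lv_l/\sqrt{n_1}\to t$ for all but a vanishing fraction of the singular pairs of $L_0$. Since $\|C_L\|\le t\sqrt{n_1}$, the $\|\cdot\|_N$-distance from $C_L$ to $\mathcal F$ tends to zero.

Hence $\langle G-C_\infty,C_L-C_\infty\rangle_N\le o(1)$. Adding $\langle G-C_L,C_\infty-C_L\rangle_N\le0$ gives $\|C_L-C_\infty\|_N\to0$. The two moments of $C_\infty$ are $Q_L$ and $d_L$, which proves the claim.

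**Solving the equations.** Given $(\tau,\xi)$, define thresholds $\tilde t_i$ by (4.1) with $\tilde Q_i$ in place of $Q_i$. They are unique and continuous, because $\tilde Q_i(t)/t^2$ decreases strictly wherever it is below $1$. Let $\tilde x_i=\tilde d_i^2/\tilde Q_i$ at these thresholds, and consider
$$\frac{\tau^2}{\sigma^2}=\frac{1-\tilde x_L}{\tilde x_L+\tilde x_S-1},\qquad\frac{\xi^2}{\sigma^2}=\frac{\tilde x_L}{\tilde x_L+\tilde x_S-1}.\tag{C.1}$$
As $\sigma\to0$, the right sides converge to positive constants, uniformly for $(\tau/\sigma,\xi/\sigma)$ in compact sets. For small $\sigma$, Brouwer's theorem gives a solution whose ratios converge to those constants.

Put
$$\chi=\tilde d_L+\tilde d_S-1>0,\qquad a=\frac{\tilde d_L}\chi,\qquad b=\frac{1-\tilde d_L}\chi,\qquad\theta=\frac{\tilde t_L\xi}a,\qquad k=\frac{\tilde t_S\varsigma}{1+b}.$$
Then $a+b=1/\chi$ and $1+b=\tilde d_S/\chi$, which are the first two equations of (1.6). By (C.1), $\xi^2+\tau^2=\varsigma^2/\tilde x_S=\xi^2/\tilde x_L$, which gives the other two. The choice of thresholds gives $q=c^2\theta^2$ and $k=\kappa\theta$.

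Since $\bar c(\theta)=c<1$, strict monotonicity gives $c<c_{\max}$. Finally,
$$\mathcal R=\tilde d_L^2\,\tau^2+(1-\tilde d_L)^2\,\xi^2,$$
and (C.1) yields the equality in (4.2).

**Optimization.** Up to an additive constant, $1-2d_i(t)+Q_i(t)$ equals $\rho_it^2+(1-\rho_i)\mathbb E(X_i-t)_+^2$. For $l\ge0$ we have $(X-lt)_+^2\le(X-l\min(X,t))^2$. Therefore
$$M_i\le1-2l\,d_i(t)+l^2Q_i(t).$$
Taking $l=d_i/Q_i$ gives $x_i\le1-M_i$. The function $x_L(1-x_L)/(x_L+x_S-1)$ decreases in each variable on the region $x_L+x_S>1$, $x_i\le1$. This proves the inequality in (4.2).

At $t=t_i^*$, stationarity reads $\rho_it=(1-\rho_i)\mathbb E(X_i-t)_+$. This gives $d_i=Q_i=x_i=1-M_i$. Substituting into (4.1) gives (4.3). Both remaining hypotheses become $M_L+M_S<1$, and equality holds in (4.2). Finally, $Q_i(t)<t^2$ whenever $X_i$ has mass below $t$. This always holds for $X_S$, and it holds for $X_L$ when $\gamma=1$. ∎
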